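\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\dbP{\mathbb P}\def\dbF{\mathbb F}
\def\dbH{\mathbb H}\def\dbB{\mathbb B}
\def\cO{\mathcal O}\def\cC{\mathcal C}\def\cR{\mathcal R}\def\cL{\mathcal L}
\def\cF{\mathcal F}\def\cA{\mathcal A}
\def\bK{\mathbf K}\def\bS{\mathbf S}\def\bD{\mathbf D}
\def\e{\varepsilon}\def\la{\lambda}\def\de{\delta}\def\si{\sigma}
\def\lan{\langle}\def\ran{\rangle}
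\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Singular backward stochastic Volterra integral equations\\ beyond square integrable kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of backward stochastic Volterra integral equations requires the kernel acting on the martingale integrand to be square integrable. For Caputo equations this means an order $\alpha>\frac12$. We go below this threshold for generators depending on the diagonal $Z(s,s)$, a class that includes linear Type-II adjoint equations. For every completely positive kernel with an integrable majorant, and hence for every $\alpha\in(0,1)$, we construct an adapted M-solution and prove that it is unique under an admissibility condition of viscosity type. The unknown is real or function valued, the generator acts pointwise and may grow arbitrarily in $Z$, and the data are bounded with Malliavin derivatives in a compact set. The solution obeys a comparison principle, and completely positive regularizations of the kernel approximate it uniformly. Some selection is unavoidable: if a nonincreasing kernel is not square integrable, the adapted M-solutions of a nondegenerate linear Type-II equation are dense among all square integrable adapted processes. For $\alpha<\frac12$, examples show that the approximation fails for systems and for bounded measurable data. Finally, we identify the limiting value of a bilinear Volterra control problem as its kernel leaves $L^2$.
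\end{abstract}

\section{Introduction}

Fix $T>0$, a separable Hilbert space $V$ and a standard probability space $(\cO,\mu)$. Put $H=L^2(\cO)$, so that the space $\cL_2^0$ of Hilbert--Schmidt operators from $V$ to $H$ is $L^2(\cO;V)$. When $\cO$ is a point, $H=\R$. Let $W$ be a cylindrical Brownian motion on $V$, realized on its canonical space $(\Omega,\cF,\dbP)$ with augmented natural filtration $\dbF$, and write $\E_t=\E[\,\cdot\,|\cF_t]$.

We study the backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{main}
Y(t)=S(t)\xi+\int_t^TK(t,s)\,g\big(s,Y(s),Z(s,s)\big)\,ds-\int_t^TZ(t,s)\,dW(s),\qquad t\in[0,T].
\end{equation}
Here $S(t)$ and $K(t,s)$ are operators on $H$, and $\|K(t,s)\|\le k(s-t)$ for a function $k$ which is \emph{only integrable}. As usual, $Z(t,s)$ is determined for $s<t$ by the martingale representation of $Y(t)$. The process $Z(s,s)$ is the trace of this part of $Z$ on the diagonal.

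For $S=K=I$, equation \eqref{main} is the backward SDE of Pardoux--Peng \cite{PP}. Yong \cite{Y06,Y08} introduced Type-II BSVIEs, whose generators contain $Z(s,t)$, together with their adapted M-solutions. Singular generators were treated by Yong \cite{Y08}, Anh--Grecksch--Yong \cite{AGY}, Hamaguchi \cite{H21,H25} and Wang--Zheng \cite{WZ}. Generators containing $Z(s,s)$ were studied by Wang--Yong \cite{WY} and Hern\'andez--Possama\"i \cite{HP} under smoothness assumptions in $t$ that exclude singular kernels.

Our starting point is \cite{WZ}, which asks how singular each argument of the generator may be. There a fractional kernel acting on $Y$ may have any order $\alpha\in(0,1)$, whereas one acting on $Z(s,t)$ must have order $\alpha>\frac12$; see \cite[Examples 3.11 and 3.13]{WZ}. All the works on singular generators cited above impose square integrability at this place. The reason is It\^o's isometry, which controls $Z(\cdot,t)$ in $L^2$ and in nothing better. Two examples show what this restriction leaves out.

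\begin{example}\label{caputo}
Let $H=\R$, $S=1$ and $K(t,s)=(s-t)^{\alpha-1}/\Gamma(\alpha)$. Then \eqref{main} is a backward SDE of Caputo type. (The fractional equation of \cite{MA} and \cite[Example 1.1]{WZ} is a different one: its generator contains $Z(t,s)$ with $s>t$.) In a Markovian setting with $\xi=0$ we expect $Y(t)=u(t,W(t))$, where formally
\[
\big(-\partial_t-\tfrac12\Delta\big)^\alpha u=g(u,\nabla u).
\]
The fractional heat operator on the left \cite{ST} has order $2\alpha$ in space. Thus for $\alpha\le\frac12$ the nonlinearity is no longer of lower order, and a perturbation argument cannot be expected to work.
\end{example}

\begin{example}
Adjoint equations of fractional stochastic evolution equations are linear Type-II BSVIEs \cite[Example 3.13]{WZ}. When the coefficients are multiplication operators, they read
\begin{equation}\label{typeII}
F(t)=\psi(t)+\int_t^T\Big[a(t)K(t,s)F(s)+\big\lan\theta(t),K(t,s)Z^F(s,t)\big\ran_V\Big]ds-\int_t^TZ^F(t,s)\,dW(s).
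\end{equation}
The substitution $Y(t)=\E_t\int_t^TK(t,s)F(s)ds$ turns \eqref{typeII} into \eqref{main} with $\xi=0$ and $g=\psi+ay+\lan\theta,z\ran$; see Lemma \ref{trace}. If $Z^F(s,t)$ is bounded for $s>t$, then \eqref{typeII} makes sense for every integrable kernel. The stochastic integral in the dual forward equation, on the other hand, needs $k\in L^2$.
\end{example}

The purpose of this paper is to solve \eqref{main} when $k\notin L^2$. We know of no earlier result on BSVIEs in this range. Forward equations with such kernels have been studied for square-root noise \cite{AJ}, and for linear noise at $\alpha=\frac12$ with an intensity tending to zero \cite{WeiYu}. Here no coefficient is rescaled. The main results are the following.

\begin{itemize}
\item \emph{Well-posedness at every order} (Theorem \ref{T1}). Suppose that the kernel is completely positive and that $g$ acts pointwise, is Lipschitz in $y$ and is locally Lipschitz in $z$. Suppose also that the data are \emph{regular}, that is, bounded with Malliavin derivatives in a compact set. Then \eqref{main} has exactly one admissible solution. It is an adapted M-solution, it is monotone in the data, and it depends continuously on the kernel in $L^1$. No Markov property, convexity or smallness is assumed.

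\item \emph{Convex and linear equations} (Theorem \ref{T2}, Corollary \ref{C1}). If moreover $g$ is convex in $z$, the admissible solution is the smallest regular M-solution. If $g$ is affine in $z$, it is the only one. For deterministic coefficients and a twice regular free term, this solves \eqref{typeII} in the sense of \cite{Y08,WZ}, with absolutely convergent integrals.

\item \emph{Density of M-solutions} (Theorem \ref{T3}). For a nonincreasing kernel outside $L^2$ and a generator with a Lipschitz right inverse in $z$, every square integrable terminal value admits infinitely many M-solutions. For \eqref{typeII} with $\inf|\theta|>0$ and a fractional kernel, there is one M-solution when $\alpha>\frac12$ and a dense set of them when $\alpha\le\frac12$.

\item \emph{Limits of the theory} (Section \ref{sec-ex}). For $\alpha<\frac12$, regular M-solutions of a nonlinear equation need not be admissible. Regularized equations may diverge for systems, and also for bounded measurable terminal values.
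\end{itemize}

Section 2 introduces the kernels, the solutions and the class of data. Section 3 proves the results above. Section 4 applies them to a control problem, and Section 5 lists some open questions.

\section{Preliminaries}

We regard $H$-valued random variables as functions of $(x,\omega)\in\cO\times\Omega$. The terms ``a.s.'' and ``in measure'' refer to $\mu\otimes\dbP$. The space of square integrable progressive processes, with values in $H$ or $\cL^0_2$, is $L^2_\dbF$, with norm $\|\cdot\|_2$. The space $\dbB$ consists of the progressive real functions $Y(t,x,\omega)$ with
\[
\|Y\|_\infty=\sup_t\esssup_{x,\omega}|Y(t,x,\omega)|<\infty .
\]
Relations in $\dbB$ hold for every $t$, a.s. Suprema of continuous random fields are taken over countable dense sets, and we always use jointly measurable versions. The constant $C$ may change from line to line.

\medskip
\noindent{\bf (H2.1)} The maps $S(t)$, $0\le t\le T$, and $K(t,s)$, $0\le t<s\le T$, are strongly Borel measurable with values in $\cL(H)$. For some $k\in L^1(0,T)$ we have $\|S(t)\|\le1$ and $\|K(t,s)\|\le k(s-t)$, in the operator norms of both $L^2(\cO)$ and $L^\infty(\cO)$.
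\medskip

For $F\in L^2_\dbF$ and $\xi\in L^2(\Omega;H)$, write $F(s)=\E F(s)+\int_0^sZ^F(s,r)dW(r)$ and $\xi=\E\xi+\int_0^T\zeta\,dW$. Define
\[
\bS\xi(t)=S(t)\E_t\xi,\qquad \bK F(t)=\E_t\int_t^TK(t,s)F(s)ds,\qquad \bD F(t)=\int_t^TK(t,s)Z^F(s,t)ds,
\]
the last whenever the integral converges absolutely.

\begin{definition}
A process $Y\in L^2_\dbF$ is an \emph{adapted M-solution} of \eqref{main} if the limit
\begin{equation}\label{tr}
\nabla Y(r)=\lim_{\de\downarrow0}\frac1\de\int_r^{(r+\de)\wedge T}Z^Y(t,r)\,dt
\end{equation}
exists in $L^2_\dbF$, the process $F=g(\cdot,Y,\nabla Y)$ belongs to $L^2_\dbF$, and $Y=\bS\xi+\bK F$ for a.e.\ $t$.
\end{definition}

In that case \eqref{main} holds in It\^o's sense. One takes $Z(t,s)=Z^Y(t,s)$ for $s<t$ and $Z(s,s)=\nabla Y(s)$, and martingale representation supplies $Z(t,s)$ for $s>t$.

\begin{lemma}\label{trace}
Let {\rm(H2.1)} hold and let $Y=\bS\xi+\bK F$, with $\xi$ and $F$ square integrable. If $k\in L^2$ or $Z^F$ is bounded, then $\nabla Y$ exists and equals $S\zeta+\bD F$.
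\end{lemma}

\begin{proof}
For $r<t$ we have
\begin{equation}\label{ZY}
Z^Y(t,r)=S(t)\zeta(r)+\int_t^TK(t,s)Z^F(s,r)ds .
\end{equation}
So the average in \eqref{tr} is $S^\de(r)\zeta(r)+\int_r^TK^\de(r,s)Z^F(s,r)ds$, where $S^\de$ and $K^\de$ are the corresponding averages in $t$ of $S$ and $K$, extended by zero. By Lebesgue's theorem they converge strongly a.e.\ to $S$ and $K$. Moreover $\|K^\de(r,s)\|\le k^\de(s-r)$, where the averages $k^\de$ tend to $k$ in $L^1$, and in $L^2$ if $k\in L^2$. Since $\|K^\de-K\|\le2k+|k^\de-k|$, dominated convergence gives the claim.
\end{proof}

The square integrable case follows from the usual weighted norm argument; compare \cite{H21,WZ}.

\begin{proposition}\label{classical}
Let {\rm(H2.1)} hold with $k\in L^2$. Let $g$ be progressive and uniformly Lipschitz from $H\times\cL_2^0$ to $H$, with $g(\cdot,0,0)\in L^2_\dbF$. Then \eqref{main} has a unique adapted M-solution for every $\xi\in L^2(\Omega;H)$, and $F\in L^2_\dbF$ depends continuously on $\xi$.
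\end{proposition}

\begin{proof}
By Lemma \ref{trace}, the equation is $F=g(\cdot,\bS\xi+\bK F,S\zeta+\bD F)$. In the norm $\|e^{\beta\cdot}F\|_2$, the operators $\bK$ and $\bD$ are bounded by $\|e^{-\beta\cdot}k\|_{L^1}$ and $\|e^{-\beta\cdot}k\|_{L^2}$. Both numbers tend to zero as $\beta\to\infty$, so the contraction principle applies.
\end{proof}

Next we describe the kernels. For $\la\ge0$, Neumann series define $K_\la$ and $S_\la$ through
\[
K_\la(t,s)+\la\int_t^sK(t,r)K_\la(r,s)dr=K(t,s),\qquad S_\la(t)+\la\int_t^TK(t,s)S_\la(s)ds=S(t).
\]
The following condition is the complete positivity of Cl\'ement--Nohel \cite{ClN}, written for operators.

\medskip
\noindent{\bf (H2.2)} For all $\la\ge0$ and $t$, the operators $S_\la(t)$ and $K_\la(t,s)$ (for a.e.\ $s$) preserve positivity, and $S_\la(t)1+\la\int_t^TK_\la(t,s)1\,ds\le1$.

\begin{example}\label{kernels}
(i) Let $H=\R$, $S=1$ and $K(t,s)=k(s-t)$, with $k$ completely monotone and integrable near zero. Then (H2.2) holds; see \cite{ClN} and \cite[Section 4]{Pr}. This covers Example \ref{caputo} for all $\alpha\in(0,1)$. The kernels $k(\cdot+\frac1n)$ are bounded and completely monotone, and they increase to $k$.

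(ii) Let $\cA$ generate a $C_0$-semigroup $Q$ of positive contractions on $H$ with $Q(t)1\le1$, such as a Dirichlet heat semigroup. With the Wright probability density $M_\alpha$, put
\[
S_\alpha(r)=\int_0^\infty M_\alpha(u)Q(r^\alpha u)du,\qquad P_\alpha(r)=\int_0^\infty\alpha uM_\alpha(u)Q(r^\alpha u)du .
\]
Take $S(t)=S_\alpha(T-t)$ and $K(t,s)=(s-t)^{\alpha-1}P_\alpha(s-t)$, as in \cite[Example 3.13]{WZ}, but with any $\alpha\in(0,1)$. The Laplace transforms are $p^{\alpha-1}(p^\alpha-\cA)^{-1}$ and $(p^\alpha-\cA)^{-1}$. Hence the resolvents are given by the same formulas with $e^{-\la t}Q(t)$ in place of $Q(t)$. They are positive, and the inequality in (H2.2) follows from the equality that holds for $Q=I$.
\end{example}

Let $\bK_\la$ be the operator $\bK$ with $K_\la$ in place of $K$. Its kernel has an integrable convolution majorant, so it has spectral radius zero on $\dbB$. We have $(I+\la\bK)^{-1}=I-\la\bK_\la$. Set
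\[
\cR_\la[\xi,F](t)=\E_t\Big[S_\la(t)\xi+\int_t^TK_\la(t,s)F(s)ds\Big]=(I+\la\bK)^{-1}(\bS\xi+\bK F)(t).
\]
Under (H2.2), $\cR_\la$ is monotone and $\cR_\la[1,\la]\le1$. The process $d_\la=Y-\cR_\la[\xi,\la Y+F]$ satisfies
\begin{equation}\label{res}
d_\la=(I+\la\bK)^{-1}(Y-\bS\xi-\bK F),\qquad d_\la=d_{\la'}+(\la'-\la)\bK_\la d_{\la'} .
\end{equation}
Thus $Y=\bS\xi+\bK F$ implies $d_\la=0$ for every $\la$. Also, if $d_\la\le0$ for all large $\la$, then $d_\la\le0$ for all $\la\ge0$, and likewise with the opposite sign.

Finally we describe the data. Let $\dbH=L^2(0,T;V)$, with norm $\|\cdot\|$, and let $\dbH_t$ consist of the elements vanishing after $t$. For $h\in\dbH$ put $\tau_h\eta(x,\omega)=\eta(x,\omega+\int_0^\cdot h\,dr)$. By the Cameron--Martin theorem, $\tau_h$ preserves a.s.\ inequalities. For $h\in\dbH_t$ it commutes with $\E_t$, so
\begin{equation}\label{comm}
\tau_h\cR_\la[\xi,F](t)=\cR_\la[\tau_h\xi,\tau_hF](t),\qquad h\in\dbH_t .
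\end{equation}
Let $\mathbb G$ be the space of left continuous functions $(0,T]\to V$ with right limits on $[0,T)$, under the supremum norm. We extend them by zero to $r\le0$. A \emph{gauge} is a compact, convex, symmetric set $\cC\subset\mathbb G$ contained in the unit balls of $\mathbb G$ and $\dbH$. It defines the seminorm $|h|_\cC=\sup_{\phi\in\cC}\lan\phi,h\ran\le\|h\|$. Any two gauges are contained in a third.

\begin{definition}
For a bounded $\cF_t$-measurable $\eta$, let $[\eta]_t$ be the least $N$ such that $|\tau_h\eta-\eta|\le N|h|_\cC$ a.s.\ for every $h\in\dbH_t$. A process $Y\in\dbB$ is \emph{regular} if $\sup_t[Y(t)]_t<\infty$ for some gauge.
\end{definition}

\begin{example}
Bounded Lipschitz functions of finitely many variables $\lan W(t_i\wedge t),v_i\ran$ are regular processes. For a path dependent example, let $X$ be the mild solution of $dX=(\cA X+b(X))dt+\Sigma\,dW$ in a Hilbert space, with $b$ Lipschitz and $\Sigma$ Hilbert--Schmidt. Then bounded functionals of $X|_{[0,t]}$ that are uniformly Lipschitz for $|X(t)|+\int_0^t|X|ds$ are regular. Indeed, by Gronwall's inequality a shift changes them by at most $C(|I(t)|+\int_0^t|I|ds)$, where $I(s)=\int_0^se^{(s-r)\cA}\Sigma h(r)dr$. This is a supremum of $\lan\phi,h\ran$ over an equicontinuous family of functions with values in a compact subset of $V$.
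\end{example}

Given a gauge and a bounded function $e\ge0$ of time, define
\[
\varpi_\de(t)=\sup_{\phi\in\cC}\ \sup_{t-\de\le r\le t}|\phi(t)-\phi(r)|,\qquad \|e\|_k=\sup_t\int_t^Tk(s-t)e(s)ds .
\]
We have $\varpi_\de\le2$, and compactness gives $\varpi_\de(t)\downarrow0$ as $\de\downarrow0$. Since $k\in L^1$, it follows that $\|\varpi_\de\|_k\to0$. For $\phi\in N\cC$,
\begin{equation}\label{interp}
\Big|\phi(t)-\frac1\de\int_{t-\de}^t\phi\,dr\Big|\le N\varpi_\de(t),\qquad |\phi(t)|\le N\varpi_\de(t)+\de^{-1/2}\|\phi1_{(0,t]}\| .
\end{equation}

\begin{lemma}\label{rad}
Let $[\eta]_t\le N$. Then $h\mapsto\tau_h\eta$ has a version which is $N$-Lipschitz on $(\dbH_t,|\cdot|_\cC)$. The Malliavin derivative $D\eta$ exists and is a.s.\ the restriction to $(0,t]$ of an element of $N\cC$. Moreover
\[
o_\eta(\si):=\frac1\si\sup_{h\in\dbH_t,\,\|h\|\le\si}\big|\tau_h\eta-\eta-\lan D\eta,h\ran\big|\le2N
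\]
tends to zero in measure as $\si\downarrow0$. If $Y$ is regular, then \eqref{tr} exists and $\nabla Y(t)=D_tY(t)$.
\end{lemma}

\begin{proof}
The version is obtained by extension from a countable dense set. For a.e.\ $x$, the conditional expectation of $\eta(x,\cdot)$ given finitely many orthonormal Wiener integrals is an $N$-Lipschitz function of them. Hence $\eta(x,\cdot)\in\mathbb D^{1,2}$ by \cite[Lemma 1.2.3]{Nu}; see also \cite{ES}. We then have $\tau_h\eta-\eta=\int_0^1\tau_{uh}\lan D\eta,h\ran du$, so
\[
\si^{-1}(\tau_{\si h}\eta-\eta)-\lan D\eta,h\ran\longrightarrow0\quad\text{in measure}.
\]
Thus a.s.\ $\lan D\eta,h\ran\le N|h|_\cC$ for all $h\in\dbH_t$, and the separation theorem gives the claim about $D\eta$. The displayed expression is $2N$-Lipschitz for $|\cdot|_\cC$. The unit ball of $\dbH_t$ is totally bounded for this seminorm, because $\cC$ is compact in $\dbH$. So the convergence is uniform on the ball.

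For regular $Y$, the Clark--Ocone formula gives $Z^Y(t,r)=\E_rD_rY(t)$. When $r<t\le r+\de$, this differs from $\E_rD_tY(t)$ by at most $C\varpi_\de(t)$. Continuity of translations in $L^2$ now yields \eqref{tr}.
\end{proof}

For a regular process we always use the version $\nabla Y(t)=D_tY(t)$.

\section{BSVIEs with integrable kernels}

Section \ref{sec-wp} proves well-posedness, and Section \ref{sec-cv} treats convex and linear generators. Section \ref{sec-de} studies M-solutions without any regularity requirement. Section \ref{sec-ex} contains the counterexamples.

\subsection{Well-posedness}\label{sec-wp}

\noindent{\bf (H3.1)} The function $g:[0,T]\times\cO\times\Omega\times\R\times V\to\R$ is progressive and acts in \eqref{main} pointwise in $x$. There are a gauge $\cC$ and constants $L\ge1$ and $L_R$, $R>0$, such that
\begin{gather*}
|\xi|\le L,\qquad|g(t,0,0)|\le L,\qquad[\xi]_T\le L,\qquad[g(t,y,z)]_t\le L(1+|y|+|z|),\\
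|g(t,y,z)-g(t,y',z)|\le L|y-y'|,\\
|g(t,y,z)-g(t,y,z')|\le L_R|z-z'|\quad\text{whenever }|y|,|z|,|z'|\le R .
\end{gather*}

Let $c\ge0$ be a constant and $e\ge0$ a bounded function of time. A regular process $U$ is a \emph{subsolution with defect $(c,e)$} if
\begin{equation}\label{sub}
U\le\cR_\la\big[\xi+c,\ \la U+g(\cdot,U,\nabla U)+e\big]\qquad\text{for all }\la\ge0 .
\end{equation}
A \emph{supersolution with defect $(c,e)$} satisfies the reverse inequality with $-c,-e$ in place of $c,e$. For $S=K=1$ and zero defect, \eqref{sub} is the resolvent form of the statement that $U+\int_0^\cdot g\,ds$ is a submartingale with $U(T)\le\xi$.

For $\eta$ with $[\eta]_t<\infty$ and $\e>0$, define the sup- and inf-convolutions along the past of the noise:
\[
\eta^\e=\sup_{h\in\dbH_t}\Big\{\tau_h\eta-\frac{\|h\|^2}{2\e}\Big\},\qquad\eta_\e=-(-\eta)^\e .
\]

\begin{definition}
A regular process $Y$ is an \emph{admissible solution} of \eqref{main} if there is $C_0$ such that, for all $\e\in(0,1]$, the process $Y^\e$ is a subsolution and $Y_\e$ is a supersolution, both with defect $(C_0\e,C_0\e)$.
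\end{definition}

The distance between two kernels is measured in the operator norm of $L^\infty(\cO)$:
\[
d=\sup_t\Big\{\|S(t)-\bar S(t)\|+\int_t^T\|K(t,s)-\bar K(t,s)\|ds\Big\}.
\]

\begin{theorem}\label{T1}
Let {\rm(H2.1), (H2.2)} and {\rm(H3.1)} hold.
\begin{itemize}
\item[\rm(i)] Equation \eqref{main} has a unique admissible solution $Y$. It is an adapted M-solution, and $|Y(t)|$, $[Y(t)]_t$ and $|\nabla Y(t)|$ are bounded by a constant $N$ depending only on $k$ and $L$.
\item[\rm(ii)] Let $(\bar S,\bar K,\bar\xi,\bar g)$ satisfy the assumptions with the same $k,\cC,L,L_R$, and let $\bar Y$ be its admissible solution. If $\vartheta:=d^{1/7}\le1$, then
\[
Y-\bar Y\le C\Big(\|(\xi-\bar\xi)^+\|_\infty+\sup_{|y|,|z|\le N}\|(g-\bar g)^+(\cdot,y,z)\|_\infty+\vartheta+\|\varpi_\vartheta\|_k\Big),
\]
where $C$ depends only on $k$, $L$ and $(L_R)$. In particular, for equal kernels, $\xi\le\bar\xi$ and $g\le\bar g$ imply $Y\le\bar Y$.
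\item[\rm(iii)] If $K$ has a square integrable majorant, then $Y$ is the only adapted M-solution with bounded $Y$ and $\nabla Y$.
\end{itemize}
\end{theorem}

By (ii) and (iii), if square integrable completely positive kernels with the common majorant $k$ converge in the distance $d$, their classical solutions converge uniformly to $Y$. This applies, for instance, to the kernels $k(\cdot+\frac1n)$ of Example \ref{kernels}(i).

The proof needs three lemmas. For $w\in\dbB$ we write $m(t,x)=\esssup_\omega w^+(t,x,\omega)$.

\begin{lemma}\label{gron}
Let $\la,c,\kappa\ge0$, and let $e\ge0$ be a bounded function of time. If $w\le\kappa+\cR_\la[c,(\la+L)m+e]$ on $[t_0,T]$, then $m\le\kappa+n$ there, where
\[
n(t)=c+\int_t^Tk(s-t)\big[Ln(s)+e(s)+(\la+L)\kappa\big]ds .
\]
\end{lemma}

\begin{proof}
The upper bound for $w$ is deterministic and nonnegative, so it also bounds $m$. Put $e'=e+(\la+L)\kappa$ and solve $v=\bS c+\bK(Lv+e')$. Then $|v|\le n$, and $v=\cR_\la[c,(\la+L)v+e']$ by \eqref{res}. Hence
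\[
m-\kappa-v\le(\la+L)\bK_\la(m-\kappa-v)\qquad\text{on }[t_0,T].
\]
Since $\bK_\la$ is positive with spectral radius zero, iteration gives $m-\kappa-v\le0$.
\end{proof}

The next lemma replaces the $L^2$ estimate on $Z$. It requires the gradient of a difference to be small only where the difference is close to its essential supremum.

\begin{lemma}\label{comp}
Let $U$ be a subsolution for $(S,K,\xi,g)$ and $\bar U$ a supersolution for $(\bar S,\bar K,\xi,g)$, both with defect $(c,e)$. Suppose that $w=U-\bar U$ satisfies
\begin{equation}\label{grad}
|\nabla w|\le e+A\sqrt{m-w}
\end{equation}
for a constant $A$. Then
\[
w\le C\big(c+\|e\|_k+A^2/\la+\la^2d\big)\qquad\text{for every }\la\ge2L .
\]
Here $C$ depends only on $k$, $L$, $L_R$ and a common bound $R$ for $|U|,|\bar U|,|\nabla U|,|\nabla\bar U|,c,e$.
\end{lemma}

\begin{proof}
Put $\Phi=\la\bar U+g(\cdot,\bar U,\nabla\bar U)-e$ and $\Psi=\bar\cR_\la[\xi-c,\Phi]$. Then $|\Phi|\le C\la$, and so $|\Psi|\le C$ by (H2.2). The identity
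\[
\cR_\la[\xi-c,\Phi]-\Psi=(I-\la\bK_\la)\big\{(\bS-\bar\bS)(\xi-c)+(\bK-\bar\bK)(\Phi-\la\Psi)\big\}
\]
and the bound $\|\la\bK_\la\|\le1$ on $\dbB$ show that the left side is at most $C\la d$. Subtracting the inequalities for $U$ and $\bar U$, we obtain
\[
w\le C\la d+\cR_\la\big[2c,\ \la w+L|w|+L_R|\nabla w|+2e\big].
\]
Since $|w|\le m+(m-w)$,
\[
\la w+L|w|+L_RA\sqrt{m-w}\le(\la+L)m-(\la-L)(m-w)+L_RA\sqrt{m-w}\le(\la+L)m+\frac{L_R^2A^2}{2\la}.
\]
Now use \eqref{grad} and Lemma \ref{gron}.
\end{proof}

Both lemmas remain valid when their assumptions and conclusions are read for a.e.\ $t$.

\begin{lemma}\label{conv}
Let $[\eta]_t\le N$. In the following statements $h$ and $l$ range over $\dbH_t$.
\begin{itemize}
\item[\rm(i)] The supremum defining $\eta^\e$ may be restricted to $\|h\|\le2N\e$. We have $0\le\eta^\e-\eta\le N^2\e/2$, $\|\eta^\e\|_\infty\le\|\eta\|_\infty$ and $[\eta^\e]_t\le N$.
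\item[\rm(ii)] A.s., for all $l$, $\ \tau_l\eta^\e\ge\eta^\e+\lan D\eta^\e,l\ran-\|l\|^2/(2\e)$.
\item[\rm(iii)] With $\Delta=\eta^\e-\tau_h\eta+\|h\|^2/(2\e)\ge0$, we have for every $\si>0$
\[
\|h/\e-D\eta^\e\|\le\Delta/\si+\si/(2\e)+o_{\eta^\e}(\si).
\]
\item[\rm(iv)] If $[\eta_n]_t\le N$ and $\|\eta_n-\eta\|_\infty\to0$, then $D_t\eta_n^\e\to D_t\eta^\e$ in measure.
\item[\rm(v)] As $\e\downarrow0$, $D_t\eta^\e\to D_t\eta$ in measure.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $|\tau_{h+l}\eta-\tau_h\eta|\le N|l|_\cC\le N\|l\|$. Next,
\begin{equation}\label{cvx}
\tau_l\eta^\e+\frac{\|l\|^2}{2\e}=\sup_h\Big\{\tau_h\eta-\frac{\|h\|^2}{2\e}+\frac{\lan h,l\ran}\e\Big\}
\end{equation}
is convex in $l$. Its directional derivatives at zero are $\lan D\eta^\e,l\ran$ by Lemma \ref{rad}, which proves (ii).

Suppose that $p\in\dbH_t$ and $\Delta\ge0$, possibly random, satisfy
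\[
\tau_l\eta^\e\ge\eta^\e-\Delta+\lan p,l\ran-\|l\|^2/(2\e)\qquad\text{for all }l .
\]
Taking $l$ of length $\si$ in the direction of $p-D\eta^\e$ gives
\[
\|p-D\eta^\e\|\le\Delta/\si+\si/(2\e)+o_{\eta^\e}(\si).
\]
By \eqref{cvx} this applies to $p=h/\e$, which proves (iii). By (ii) for $\eta_n$, it also applies to $p=D\eta_n^\e$ with $\Delta=2\|\eta_n-\eta\|_\infty$. Hence $\|D\eta_n^\e-D\eta^\e\|\to0$ in measure, and \eqref{interp} gives (iv).

For $\|l\|\le2N\e$, expand $\tau_{l+h}\eta$ to first order in the supremum defining $\tau_l\eta^\e$. This yields
\[
\big|\tau_l\eta^\e-\eta-\lan D\eta,l\ran-\tfrac\e2\|D\eta\|^2\big|\le4N\e\,o_\eta(4N\e).
\]
Use this at $l=0$ and at $l=\e(D\eta^\e-D\eta)$, and compare with (ii). The result is $\|D\eta^\e-D\eta\|^2\le16N\,o_\eta(4N\e)$. Now (v) follows from \eqref{interp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: Comparison and uniqueness.} Let $Y,\bar Y$ be regular. Suppose that $Y^\e$ is a subsolution for $(S,K,\xi,g)$ and that $\bar Y_\e$ is a supersolution for $(\bar S,\bar K,\xi,g)$, with defect $(c,e)$. Put $w=Y^\e-\bar Y_\e$. Shifts preserve the inequality $w\le m$, so Lemma \ref{conv}(ii) gives, a.s.\ for all $l\in\dbH_t$,
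\[
m(t)\ge\tau_lw(t)\ge w(t)+\lan Dw(t),l\ran-\|l\|^2/\e .
\]
The choice $l=\e Dw(t)/2$ yields $\|Dw\|^2\le4(m-w)/\e$. By \eqref{interp} with $\de=\e$, we get $|\nabla w|\le C\varpi_\e+2\e^{-1}\sqrt{m-w}$. Lemma \ref{comp} now shows that, for $\la\ge2L$,
\begin{equation}\label{key}
Y-\bar Y\le w\le C\Big(c+\|e\|_k+\|\varpi_\e\|_k+\frac1{\la\e^2}+\la^2d\Big).
\end{equation}
For two admissible solutions of the same equation we have $d=0$. Let $\la\to\infty$ and then $\e\to0$. This proves uniqueness.

\emph{Step 2: A monotone scheme.} Let $N(\cdot)$ solve
\[
N(t)=L+L\int_t^Tk(s-t)\big(1+3N(s)\big)ds,
\]
and put $N=\sup_tN(t)$. For $|y|\le N$ and $|z|\le N(t)$,
\begin{equation}\label{maxmin}
g(t,y,z)=\sup_{|p|\le N(t)}\ \inf_{|b|\le L_N}\big\{g(t,y,p)+\lan z-p,b\ran\big\},
\end{equation}
where $p,b\in V$. Indeed, the infimum equals $g(t,y,p)-L_N|z-p|$.

Fix $\de\in(0,1]$. Put $\rho=\de^3$ and $J_tb=\de^{-1}1_{((t-\de)^+,t]}\,b\in\dbH_t$. Replacing $\lan z,b\ran$ by a difference quotient, define
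\[
G(Y)(t)=\sup_{|p|\le N(t)}\ \inf_{|b|\le L_N}\Big\{g(t,Y(t),p)-\lan p,b\ran+\frac{\tau_{\rho J_tb}Y(t)-Y(t)}\rho\Big\}.
\]
The map $G$ is Lipschitz on $L^\infty(\cO\times\Omega)$ at each time, uniformly in time. Picard iteration therefore gives $Y=Y^{(\de)}\in\dbB$ with $Y=\bS\xi+\bK G(Y)$. By \eqref{res},
\begin{equation}\label{scheme}
Y=\cR_\la[\xi,\la Y+G(Y)]\qquad\text{for all }\la\ge0 .
\end{equation}

Take $\la=1/\rho$ and put $\Phi(Y)=\la Y+G(Y)$. The term $-Y/\rho$ cancels, so
\[
|\Phi(Y)-\Phi(Y')|\le(\la+L)\esssup_\omega|Y-Y'| .
\]
Also $\Phi(0)=g(\cdot,0,0)$. Lemma \ref{gron} with $w=|Y|$ gives $|Y(t)|\le N(t)$.

Now let $h\in\dbH_{t_0}$. Shifts commute with each other, so (H3.1) gives
\[
|\tau_h\Phi(Y)-\Phi(\tau_hY)|(s)\le L\big(1+2N(s)\big)|h|_\cC,\qquad s\ge t_0 .
\]
Apply \eqref{comm} and Lemma \ref{gron} to $w=|\tau_hY-Y|$ on $[t_0,T]$, with $c=L|h|_\cC$ and $e=L(1+2N(\cdot))|h|_\cC$. We obtain $w(t_0)\le N(t_0)|h|_\cC$. Thus, uniformly in $\de$,
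\begin{equation}\label{apriori}
|Y(t)|\le N(t),\qquad[Y(t)]_t\le N(t).
\end{equation}

\emph{Step 3: Consistency.} We claim that for $\de\le\e\le1$, the process $Y^\e$ is a subsolution and $Y_\e$ is a supersolution with defect $(C\e,C\e+C\varpi_\de)$, where $C$ does not depend on $\de$ or $\e$.

Fix $t\le s$ and $h\in\dbH_t$ with $\|h\|\le2N\e$. Let $\Delta$ be as in Lemma \ref{conv}(iii) for $\eta=Y(s)$. For $l\in\dbH_s$, the definition of $Y^\e(s)$ gives
\[
\tau_{h+l}Y(s)-\tau_hY(s)\le\Delta+\lan h,l\ran/\e+\|l\|^2/(2\e).
\]
Take $l=\rho J_sb$ with $|b|\le L_N$. Then $\|J_sb\|\le\ell:=L_N\de^{-1/2}$ and $\rho\ell^2/\e\le C\e$. By Lemma \ref{conv}(iii) and \eqref{interp}, for any $\si>0$,
\[
\frac{\tau_{h+\rho J_sb}Y(s)-\tau_hY(s)}\rho\le\lan\nabla Y^\e(s),b\ran+C\big(\e+\varpi_\de(s)\big)+\Big(\frac1\rho+\frac\ell\si\Big)\Delta+r_\si(s),
\]
where $r_\si(s)=\ell\big(\si/(2\e)+o_{Y^\e(s)}(\si)\big)$. In addition, (H3.1) gives $\tau_h[g(s,Y(s),p)]\le g(s,Y^\e(s),p)+C\e$ for $|p|\le N$.

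Insert both bounds in $\tau_hG(Y)$. Since $|\nabla Y^\e(s)|\le N(s)$, formula \eqref{maxmin} applies. For $\la\ge1/\rho+\ell/\si$ the terms containing $\Delta$ are absorbed, and on $[t,T]$ we get
\[
\la\Big(\tau_hY-\frac{\|h\|^2}{2\e}\Big)+\tau_hG(Y)\le\la Y^\e+g(\cdot,Y^\e,\nabla Y^\e)+C(\e+\varpi_\de)+r_\si .
\]
The right side does not depend on $h$. Apply $\tau_h$ to \eqref{scheme} at time $t$ and subtract $\|h\|^2/(2\e)$, using \eqref{comm} and $\cR_\la[0,\la]\le1$. Taking the supremum over $h$ gives
\[
Y^\e\le\cR_\la\big[\xi+C\e,\ \la Y^\e+g(\cdot,Y^\e,\nabla Y^\e)+C(\e+\varpi_\de)+r_\si\big].
\]
This holds for all large $\la$, hence for all $\la\ge0$ by \eqref{res}. With $\la$ fixed, let $\si\to0$. Then $r_\si(s)\to0$ boundedly and in measure, which proves the claim for $Y^\e$. The estimates were uniform in $(p,b)$, so the same argument with reversed signs proves it for $Y_\e$.

\emph{Step 4: Passage to the limit.} By Step 3 and \eqref{key} with $d=0$ and $\la\to\infty$,
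\[
\|Y^{(\de)}-Y^{(\de')}\|_\infty\le C\big(\e+\|\varpi_\e\|_k\big)\qquad\text{for }\de,\de'\le\e .
\]
So $Y^{(\de)}$ converges in $\dbB$ to a process $Y$ satisfying \eqref{apriori}. Fix $\e$ and $\la$, and let $\de\to0$ in the inequalities of Step 3. Lemma \ref{conv}(iv) and dominated convergence show that $Y$ is admissible, with $C_0$ depending only on $k,L,L_N$.

Next take $\la=0$ in the two admissibility inequalities and let $\e\to0$. Lemma \ref{conv}(v) gives $Y=\bS\xi+\bK g(\cdot,Y,\nabla Y)$ for every $t$. Together with Lemma \ref{rad}, this proves (i).

For (ii), note that $\bar Y_\e$ is a supersolution for $(\bar S,\bar K,\xi,g)$ once the two differences of the data are added to its defect. If $d>0$, apply \eqref{key} with $\e=\vartheta$ and $\la=2L\vartheta^{-3}$. If $d=0$, let $\la\to\infty$ and then $\e\to0$. For (iii), truncate $g$ outside a large ball and use Proposition \ref{classical}.
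\end{proof}

\begin{remark}
Several tools in this proof come from Hamilton--Jacobi theory: sup-convolutions \cite{LL,J}, also on Wiener space \cite{Sh}, monotone schemes \cite{CL}, and the representation \eqref{maxmin} \cite{EvS}. Viscosity solutions with a Caputo derivative were studied in \cite{GN}, and with critical or supercritical fractional diffusion in \cite{Si}. For backward SDEs, Cheridito--Nam \cite{CN} used bounds on Malliavin derivatives to allow arbitrary growth in $z$. The additional points here are that shifts of the past commute with the resolvents, and that \eqref{interp} identifies $Z(t,t)$ with a derivative along such shifts. This gives a maximum principle that does not use any smoothing by the kernel.
\end{remark}

\subsection{Convex generators and linear Type-II equations}\label{sec-cv}

For convex generators, the admissible solution can be described without sup-convolutions.

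\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, let $Y$ be the admissible solution and let $\bar Y$ be any regular adapted M-solution. If $g$ is convex in $z$, then $Y\le\bar Y$ for a.e.\ $t$. If $g$ is concave in $z$, then $Y\ge\bar Y$ for a.e.\ $t$. In particular, for $g$ affine in $z$ the regular M-solution is unique.
\end{theorem}

\begin{proof}
By a change of sign it suffices to treat convex $g$. Enlarge $\cC$ and $N$ so that they also serve for $\bar Y$, and put $F=g(\cdot,\bar Y,\nabla\bar Y)$. Fix $n\ge1$ and set
\[
\e=1/n,\qquad\de=T/n,\qquad j(t)=\lfloor t/\de\rfloor,\qquad h^t=h1_{(0,j(t)\de]} .
\]
The values of the elements of $\cC$ form a relatively compact set, so they lie within $\e$ of a finite dimensional space $V_0\subset V$. Let $E$ be the space of $V_0$-valued functions that are constant on each interval $((j-1)\de,j\de]$. Choose a probability $\pi$ on $E$ with a smooth density supported in $\{\|h\|\le\e^2/(2N)\}$, and define
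\[
\bar U(t)=\int\tau_{h^t}\bar Y(t)\,\pi(dh)+\beta(t),\qquad\beta(t)=\e^2\big(n-j(t)\big).
\]
This process is regular, and $|\bar U-\bar Y|\le2\e$.

For $s\ge t$ and $\la\ge4\|F\|_\infty/\e^2$ we have
\begin{align*}
\int\tau_{h^t}(\la\bar Y+F)(s)\,\pi(dh)+\la\beta(t)&\ge\la\bar U(s)+\int\tau_{h^s}F(s)\,\pi(dh)\\
&\ge\la\bar U(s)+g\big(s,\bar U(s),\nabla\bar U(s)\big)-C\e .
\end{align*}
The first inequality is an equality when $j(s)=j(t)$. Otherwise it holds because $\beta(t)-\beta(s)\ge\e^2$ and $|\tau_{h^t}\bar Y(s)-\tau_{h^s}\bar Y(s)|\le\e^2/2$. The second follows from (H3.1) and Jensen's inequality, since $D$ commutes with shifts. Now apply $\tau_{h^t}$ to $\bar Y(t)=\cR_\la[\xi,\la\bar Y+F](t)$, average over $h$, and add $\beta(t)$. By \eqref{comm} and \eqref{res}, $\bar U$ is a supersolution with defect $(C\e,C\e)$.

Put $w=Y^\e-\bar U$. On $E\cap\dbH_{j(t)\de}$, the function $l\mapsto\tau_l\bar U(t)$ has second derivatives bounded by a deterministic constant. Together with Lemma \ref{conv}(ii), this gives $m\ge w+\lan Dw,l\ran-C_n\|l\|^2$ for such $l$. If $j=j(t)\ge1$, optimize over $l=v1_{((j-1)\de,j\de]}$ with $v\in V_0$. It follows that the projection onto $V_0$ of the mean of $Dw(t)$ over this interval is at most $A_n\sqrt{m-w}$ in norm. Therefore
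\[
|\nabla w|\le2N(\varpi_{2\de}+\e)+A_n\sqrt{m-w}.
\]
This also holds when $j(t)=0$, since the elements of $\cC$ vanish for $r\le0$. Lemma \ref{comp} with $d=0$ and $\la\to\infty$ gives $Y-\bar Y\le C(\e+\|\varpi_{2\de}\|_k)$, with $C$ independent of $n$. Let $n\to\infty$.
\end{proof}

If $\bar Y$ satisfies the equation for every $t$, the same proof gives the conclusion for every $t$.

\begin{corollary}\label{C1}
Let {\rm(H2.1)} and {\rm(H2.2)} hold, and let $a,\theta$ be bounded measurable functions of $(t,x)$. Suppose that $\psi$ is regular for a gauge $\cC$ and that $[\tau_h\psi(t)-\psi(t)]_t\le C|h|_\cC$ for all $t$ and $h\in\dbH_t$. Then \eqref{typeII} has a unique adapted M-solution with $F$ regular. For this solution $Z^F(s,t)$, $t<s$, is bounded.
\end{corollary}

\begin{proof}
For regular $F$, the integrand $Z^F$ is bounded and \eqref{typeII} is equivalent to $F=\psi+a\bK F+\lan\theta,\bD F\ran$. The process $Y=\bK F$ is regular by \eqref{comm}. By Lemma \ref{trace} it solves \eqref{main} with $\xi=0$ and $g=\psi+ay+\lan\theta,z\ran$. So uniqueness follows from Theorem \ref{T2}.

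Conversely, let $Y$ be the admissible solution for these data and put $F=g(\cdot,Y,\nabla Y)$. By Lemma \ref{trace} it suffices to show that $F$ is regular. Fix $t_0$ and $h\in\dbH_{t_0}$. We may assume $|h|_\cC>0$, since otherwise $\tau_h$ fixes $Y(t_0)$ and $\psi(t_0)$. Put
\[
Y'=1_{[t_0,T]}\frac{\tau_hY-Y}{|h|_\cC},\qquad\psi'=1_{[t_0,T]}\frac{\tau_h\psi-\psi}{|h|_\cC}.
\]
By \eqref{comm}, $Y'$ is a regular solution, for every $t$, of the same equation with free term $\psi'$ and kernel $1_{\{t\ge t_0\}}K(t,s)$. This kernel, with $S=0$, satisfies (H2.1) and (H2.2). Condition (H3.1) holds with constants independent of $h$ and $t_0$. Theorems \ref{T1} and \ref{T2} give $|Y'|+|\nabla Y'|\le C$. Hence $|\tau_hF(t_0)-F(t_0)|\le C|h|_\cC$.
\end{proof}

\subsection{Density of adapted M-solutions}\label{sec-de}

We now drop all regularity. In this subsection $g$ maps $H\times\cL_2^0$ into $H$ and need not act pointwise. Complete positivity and the $L^\infty$ bounds in (H2.1) are not used.

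\medskip
\noindent{\bf (H3.2)} $K(t,s)=k(s-t)P(s-t)$, where $k\in L^1(0,T)\setminus L^2(0,T)$ is nonnegative and nonincreasing, $\|P(r)\|_{\cL(H)}\le1$, and $P(r)\to I$ strongly as $r\downarrow0$.

\smallskip
\noindent{\bf (H3.3)} There are a nonempty open convex set $B\subset H$ and a progressive map $\gamma(t,y,f)\in\cL_2^0$, uniformly Lipschitz in $(y,f)\in H\times H$, such that $\gamma(\cdot,0,0)\in L^2_\dbF$ and $g(t,y,\gamma(t,y,f))=f$ for $f\in B$.
\medskip

Condition (H3.2) holds in Examples \ref{caputo} and \ref{kernels}(ii) when $\alpha\le\frac12$. Condition (H3.3) holds for $g=\psi+ay+\lan\theta,z\ran$ with $B=H$, provided $\psi\in L^2_\dbF$, the coefficients $a,\theta$ are bounded and $\inf|\theta|>0$. For $H=V=\R$ it also holds for $g=|z|$ and $g=\sin z$, with suitable intervals $B$.

\begin{theorem}\label{T3}
Let {\rm(H2.1), (H3.2)} and {\rm(H3.3)} hold, and let $\xi\in L^2(\Omega;H)$. Then every $\overline B$-valued process in $L^2_\dbF$ is an $L^2$ limit of processes $F=g(\cdot,Y,\nabla Y)$ with $Y$ an adapted M-solution of \eqref{main}. Each of these $F$ can be taken bounded in $H$, with $\bD F$ absolutely convergent and $\nabla Y=S\zeta+\bD F$.

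In particular, if $\psi\in L^2_\dbF$, $a$ and $\theta$ are bounded, and $\inf|\theta|>0$, then the adapted M-solutions $F$ of \eqref{typeII} are dense in $L^2_\dbF$.
\end{theorem}

The proof corrects errors by small, rapidly varying perturbations, in the spirit of convex integration \cite{DS}. The next lemma supplies the perturbations.

\begin{lemma}\label{block}
Let {\rm(H3.2)} hold, let $q\in L^2_\dbF$ be $\cL_2^0$-valued, and let $\e>0$. There is $\Phi\in L^2_\dbF$ with bounded $Z^\Phi$ such that
\[
|\Phi|_H\le\e,\qquad\|\bD\Phi-q\|_2\le\e,\qquad\int_t^Tk(s-t)|Z^\Phi(s,r)|ds\le|q(r)|\quad\text{for }t\ge r .
\]
\end{lemma}

\begin{proof}
Put $\tilde q(r)=q(r)1_{\{|q(r)|\le M,\ r\le T-\de\}}$. Choose $M$ large and $\de$ small, so that $\|\tilde q-q\|_2\le\e/3$ and $\|(P(u)-I)q\|_2\le\e/3$ for $u\le\de$. Define
\[
f_n=c_n(k\wedge n)1_{(0,\de]},\qquad c_n^{-1}=\int_0^\de k\,(k\wedge n)\,du .
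\]
Then $f_n$ is nonincreasing and $\int kf_n=1$. Moreover $\int f_n^2\le c_n\to0$, because $k\notin L^2(0,\de)$.

For each $s$, consider the continuous martingale $r\mapsto\int_0^rf_n(s-u)\tilde q(u)dW(u)$ on $[0,s]$. Let $\si_s$ be the first time its norm reaches $\e$, with $\si_s=s$ if it never does. Let $\Phi(s)$ be its value at $\si_s$. Then $|\Phi|_H\le\e$, and by Doob's inequality
\[
Z^\Phi(s,r)=f_n(s-r)\tilde q(r)1_{\{r\le\si_s\}},\qquad\dbP(\si_s<s)\le M^2c_n/\e^2 .
\]
The third assertion follows from $f_n(s-r)\le f_n(s-t)$. Finally,
\[
\bD\Phi(r)=\int_0^\de k(u)f_n(u)P(u)\tilde q(r)1_{\{r\le\si_{r+u}\}}du .
\]
Minkowski's inequality gives $\|\bD\Phi-\tilde q\|_2\le\e/3+M^2\sqrt{Tc_n}/\e$. It remains to take $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Every $\overline B$-valued process in $L^2_\dbF$ is a limit of processes $F_0$ that have bounded $Z^{F_0}$ and take values in a compact subset of $B$. To see this, approximate it by adapted step processes with finitely many values in $B$. Then replace the indicators of the events by Lipschitz partitions of unity depending on finitely many past values of $W$. Convexity keeps the values in $B$.

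Fix such an $F_0$, and let $\e>0$ be smaller than the distance of its values from $H\setminus B$. Define the error
\[
q(F)=\gamma(\cdot,\bS\xi+\bK F,F)-S\zeta-\bD F .
\]
Given $F_j$, apply Lemma \ref{block} to $q_j=q(F_j)$ and $\e_j=2^{-j-1}\e$. Call the result $\Phi_j$, and put $F_{j+1}=F_j+\Phi_j$. Since $\gamma$ is Lipschitz,
\[
\|q_{j+1}\|_2\le\|q_j-\bD\Phi_j\|_2+C\|\Phi_j\|_2\le C\e_j .
\]
Hence $\sum_j\|q_j\|_2<\infty$. The uniform limit $F=\lim F_j$ satisfies $|F-F_0|_H\le\e$, so it takes values in $B$. Moreover
\[
\int_t^Tk(s-t)|Z^{F-F_j}(s,r)|ds\le\sum_{i\ge j}|q_i(r)|,\qquad t\ge r .
\]
Thus $\bD F$ converges absolutely and $\bD F_j\to\bD F$ in $L^2_\dbF$. By \eqref{ZY}, the same bound controls the averages in \eqref{tr} for $\bK(F-F_j)$, uniformly in $\de$. Lemma \ref{trace} for $F_j$ therefore shows that $Y=\bS\xi+\bK F$ has the trace $\nabla Y=S\zeta+\bD F$.

Since $q(F)=\lim q_j=0$, we have $\nabla Y=\gamma(\cdot,Y,F)$. Hence $g(\cdot,Y,\nabla Y)=F$ by (H3.3).
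\end{proof}

\subsection{Several examples}\label{sec-ex}

Throughout this subsection $V=\R$, $S=1$ and $K(t,s)=k(s-t)$, where $k(r)=r^{\alpha-1}/\Gamma(\alpha)$ and $\alpha<\frac12$. The first example shows that regularity alone does not give uniqueness for nonlinear generators. It is analogous to the non-entropy solutions of the fractal Burgers equation found by Alibaud--Andreianov \cite{AA}.

\begin{example}[A regular M-solution that is not admissible]\label{shock}
Let $Q_r$ be the Brownian semigroup on $\R$, and put
\[
\nu(dr)=\frac{\alpha\,r^{-1-\alpha}}{\Gamma(1-\alpha)}dr,\qquad\Lambda\varphi=\int_0^\infty(\varphi-Q_r\varphi)\,\nu(dr).
\]
For $w\in C([0,\ell])$, let $\varphi_w$ be the even $2\ell$-periodic function equal to $\int_0^xw$ on $[0,\ell]$. Since $|\varphi_w-Q_r\varphi_w|\le\|w\|_\infty(\sqrt r\wedge\ell)$, the function $\Lambda\varphi_w$ is continuous and bounded by $C\ell^{1-2\alpha}\|w\|_\infty$. For small $\ell$, the equation $w=1+\Lambda\varphi_w$ therefore has a solution with $\frac12\le w\le\frac32$. The function $\varphi=\varphi_w$ satisfies $|\varphi'|=1+\Lambda\varphi$ a.e.\ on $\R$.

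Put $b(t)=(T-t)^+$ and
\[
f(t,x)=\int_0^\infty\big(b(t)-b(t+r)\big)Q_r\varphi(x)\,\nu(dr),\qquad g(t,z)=|z|-b(t)+f(t,W(t)),\qquad\xi=0 .
\]
Then $|f|\le C\ell$, and (H3.1) holds uniformly in $\ell$. The process $\bar Y(t)=b(t)\varphi(W(t))$ is regular, and $F(t):=g(t,\nabla\bar Y(t))=b(t)\Lambda\varphi(W(t))+f(t,W(t))$.

Fix $t$ and let $v(u)=b(t+u)Q_u\varphi(W(t))$. This function is absolutely continuous and vanishes for $u\ge T-t$. We have
\[
\E_tF(t+u)=\int_0^\infty\big(v(u)-v(u+r)\big)\nu(dr)=-\int_0^\infty\frac{r^{-\alpha}}{\Gamma(1-\alpha)}v'(u+r)dr .
\]
The convolution of $k$ with $r^{-\alpha}/\Gamma(1-\alpha)$ equals $1$. Hence $\bK F(t)=v(0)=\bar Y(t)$, and $\bar Y$ is an M-solution with $|\bar Y|\le C\ell$.

If $f$ is replaced by zero, the admissible solution is the deterministic function $-(T-t)^{1+\alpha}/\Gamma(2+\alpha)$. By Theorem \ref{T1}(ii), the admissible solution for $g$ lies within $C\ell$ of that function. For small $\ell$ it therefore differs from $\bar Y$.
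\end{example}

In the next two examples, $Y_n$ is the solution from Proposition \ref{classical} for the kernel $k_n=k(\cdot+\frac1n)$ and the generator $g=\theta z$, where $\theta\in\mathbb C$. The value $Y_n(0)=\E\xi+\int_0^Tk_n(s)\E F(s)ds$ is a continuous linear functional of $\xi\in L^2$. For $\xi=e^{ipW(\si)}$ with $\si\le T$, substitution shows that
\[
Y_n(t)=y_n\big((\si-t)^+\big)\,\E_t\xi,\qquad\text{where }y_n=1+ip\theta\,k_n*y_n .
\]
Consequently, with the Mittag-Leffler function $E_\alpha$,
\begin{equation}\label{ML}
\lim_{n\to\infty}Y_n(0)=e^{-p^2\si/2}E_\alpha(ip\theta\si^\alpha).
\end{equation}

\begin{example}[Systems]
Take $\theta=-i$, so that the equation is a system in $\R^2$ coupled through $z$. Let $\xi=\sum_{p\ge1}e^{-p^2}e^{ipW(T)}$, a periodic analytic function of $W(T)$. Every mode contributes a positive amount to $Y_n(0)$. By Fatou's lemma and \eqref{ML},
\[
\liminf_{n\to\infty}Y_n(0)\ge\sum_{p\ge1}e^{-p^2(1+T/2)}E_\alpha(pT^\alpha)=\infty,
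\]
because $E_\alpha(pT^\alpha)\sim\alpha^{-1}e^{Tp^{1/\alpha}}$ and $1/\alpha>2$.
\end{example}

\begin{example}[Bounded measurable data]
Take $\theta=1$. We claim that $Y_n(0)$ diverges for some bounded $\xi$. Otherwise, weak sequential completeness of $L^1$ gives $M\in L^1(\Omega)$ with $Y_n(0)\to\E[M\xi]$ for all bounded $\xi$. In particular $\E M=1$.

Choose $c\in\R$ with $E_\alpha(ic)\ne1$, and put $\xi_\si=\exp(ic\si^{-\alpha}W(\si))$. As $\si\downarrow0$ we have $\xi_\si\to1$ in probability, so $\E[M\xi_\si]\to1$. But \eqref{ML} gives $\E[M\xi_\si]\to E_\alpha(ic)$, a contradiction.
\end{example}

\section{A bilinear optimal control problem}

Let $\mathbb U$ be a separable metric space. A control is a progressive $\mathbb U$-valued function $u(t,x,\omega)$. Consider the state equation
\begin{equation}\label{state}
X(t)=\int_0^tK(s,t)^*\big[1+a(s,u(s))X(s)\big]ds+\int_0^tK(s,t)^*\big[X(s)\theta(s,u(s))\big]dW(s),
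\end{equation}
with reward and value
\[
J(u)=\E\int_0^T\lan f(t,u(t)),X(t)\ran_H\,dt,\qquad v(K)=\sup_uJ(u).
\]
For the kernel of Example \ref{kernels}(ii), this is a time-fractional evolution equation with controlled multiplicative noise.

\medskip
\noindent{\bf (H4.1)} The real functions $a,f$ and the $V$-valued function $\theta$ of $(t,x,\omega,u)$ are bounded, progressive and continuous in $u$. For some gauge, $[a(t,u)]_t$, $[f(t,u)]_t$ and $[\lan\theta(t,u),z\ran]_t$ are bounded uniformly in $t$, $u$ and $|z|\le1$.
\medskip

If $K$ has a square integrable majorant, \cite[Theorem 3.9]{WZ} applies. It gives a unique state $X\in L^2_\dbF$, bounded in $L^2_\dbF$ uniformly in $u$, which is continuous under bounded convergence in measure of the coefficients. For a scalar kernel that is not square integrable at zero and $\inf|\theta|>0$, the stochastic integrand in \eqref{state} is not square integrable for any $X\ne0$. The value nevertheless has a limit.

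\begin{theorem}\label{T4}
Let {\rm(H4.1)} hold. Let $K$ and $K_n$, $n\ge1$, satisfy {\rm(H2.1)} and {\rm(H2.2)} with $S=0$ and a common $k\in L^1$. Suppose that each $K_n$ also has a square integrable majorant and that $K_n\to K$ in the distance $d$. Then
\[
\lim_{n\to\infty}v(K_n)=\E\int_0^T\lan1,Y(t)\ran_H\,dt,
\]
where $Y$ is the admissible solution of \eqref{main} for the kernel $K$, with $\xi=0$ and
\[
g(t,y,z)=\sup_{u\in\mathbb U}\big\{f(t,u)+a(t,u)y+\lan\theta(t,u),z\ran\big\}.
\]
Equivalently, $Y$ is the smallest regular adapted M-solution of that equation.
\end{theorem}

\begin{proof}
The generator satisfies (H3.1) and is convex in $z$. By Theorems \ref{T1}(ii) and \ref{T2}, it suffices to prove $v(K)=\E\int_0^T\lan1,Y\ran dt$ when $K$ has a square integrable majorant.

Let $F\in L^2_\dbF$. Pair \eqref{state} with $F$, and use Fubini's theorem, It\^o's isometry and Lemma \ref{trace}. This gives the duality relation of \cite{Y08,WZ}:
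\begin{equation}\label{dual}
\E\int_0^T\lan1,\bK F\ran_H\,dt=\E\int_0^T\big\lan X,\ F-a\bK F-\lan\theta,\nabla\bK F\ran_V\big\ran_H\,dt .
\end{equation}

We first show that $X\ge0$. Suppose that the coefficients of \eqref{state} are regular processes, and let $\psi\ge0$ be regular. By Theorem \ref{T1}(ii), the admissible solution for the generator $\psi+ay+\lan\theta,z\ran$ is nonnegative. So \eqref{dual} gives $\E\int_0^T\lan X,\psi\ran dt\ge0$. Such $\psi$ are dense in the positive cone of $L^2_\dbF$, hence $X\ge0$. Bounded progressive coefficients are bounded limits in measure of regular cylindrical step processes. By continuity, $X\ge0$ for every control.

Now take $F=g(\cdot,Y,\nabla Y)$ in \eqref{dual}. This gives
\[
\E\int_0^T\lan1,Y\ran dt-J(u)=\E\int_0^T\big\lan X,\ g(t,Y,\nabla Y)-f(t,u)-a(t,u)Y-\lan\theta(t,u),\nabla Y\ran\big\ran dt\ge0 .
\]
Given $\e>0$, let $u(t,x,\omega)$ be the first point of a fixed dense sequence in $\mathbb U$ that attains the supremum defining $g(t,Y,\nabla Y)$ up to $\e$. For this control the right side is at most $C\e$.
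\end{proof}

\section{Concluding remark}

For the equations studied here, square integrability of the kernel marks the end of uniqueness among all adapted M-solutions. For completely positive kernels, pointwise generators and regular data, a distinguished M-solution survives at every fractional order and keeps comparison and stability.

Three questions are left open. We do not know whether every regular M-solution is admissible at the critical order $\alpha=\frac12$; this is true for $\alpha>\frac12$ by Theorem \ref{T1}(iii) and false for $\alpha<\frac12$ by Example \ref{shock}. Our regular data do not cover running maxima or general diffusions with multiplicative noise. Finally, Type-II generators that are nonlinear in $Z(s,t)$ under the singular integral are not treated.

\begin{thebibliography}{99}

\bibitem{AJ} E.~Abi Jaber, {\it Weak existence and uniqueness for affine stochastic Volterra equations with $L^1$-kernels}, Bernoulli, 27 (2021), 1583--1615.

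\bibitem{AA} N.~Alibaud, B.~Andreianov, {\it Non-uniqueness of weak solutions for the fractal Burgers equation}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 27 (2010), 997--1016.

\bibitem{AGY} V.~Anh, W.~Grecksch, J.~Yong, {\it Regularity of backward stochastic Volterra integral equations in Hilbert spaces}, Stoch. Anal. Appl., 29 (2011), 146--168.

\bibitem{CN} P.~Cheridito, K.~Nam, {\it BSDEs with terminal conditions that have bounded Malliavin derivative}, J. Funct. Anal., 266 (2014), 1257--1285.

\bibitem{ClN} Ph.~Cl\'ement, J.~A.~Nohel, {\it Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels}, SIAM J. Math. Anal., 12 (1981), 514--535.

\bibitem{CL} M.~G.~Crandall, P.-L.~Lions, {\it Two approximations of solutions of Hamilton--Jacobi equations}, Math. Comp., 43 (1984), 1--19.

\bibitem{DS} C.~De Lellis, L.~Sz\'ekelyhidi, {\it The Euler equations as a differential inclusion}, Ann. of Math., 170 (2009), 1417--1436.

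\bibitem{ES} O.~Enchev, D.~W.~Stroock, {\it Rademacher's theorem for Wiener functionals}, Ann. Probab., 21 (1993), 25--33.

\bibitem{EvS} L.~C.~Evans, P.~E.~Souganidis, {\it Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations}, Indiana Univ. Math. J., 33 (1984), 773--797.

\bibitem{GN} Y.~Giga, T.~Namba, {\it Well-posedness of Hamilton--Jacobi equations with Caputo's time fractional derivative}, Comm. Partial Differential Equations, 42 (2017), 1088--1120.

\bibitem{H21} Y.~Hamaguchi, {\it Infinite horizon backward stochastic Volterra integral equations and discounted control problems}, ESAIM Control Optim. Calc. Var., 27 (2021), 47 pp.

\bibitem{H25} Y.~Hamaguchi, {\it Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach}, arXiv:2503.07514.

\bibitem{HP} C.~Hern\'andez, D.~Possama\"i, {\it A unified approach to well-posedness of type-I backward stochastic Volterra integral equations}, Electron. J. Probab., 26 (2021), 35 pp.

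\bibitem{J} R.~Jensen, {\it The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations}, Arch. Rational Mech. Anal., 101 (1988), 1--27.

\bibitem{LL} J.-M.~Lasry, P.-L.~Lions, {\it A remark on regularization in Hilbert spaces}, Israel J. Math., 55 (1986), 257--266.

\bibitem{MA} N.~I.~Mahmudov, A.~Ahmadova, {\it Some results on backward stochastic differential equations of fractional order}, Qual. Theory Dyn. Syst., 21 (2022); arXiv:2109.11461.

\bibitem{Nu} D.~Nualart, {\sl The Malliavin calculus and related topics}, 2nd ed., Springer, 2006.

\bibitem{PP} E.~Pardoux, S.~Peng, {\it Adapted solution of a backward stochastic differential equation}, Systems Control Lett., 14 (1990), 55--61.

\bibitem{Pr} J.~Pr\"uss, {\sl Evolutionary integral equations and applications}, Birkh\"auser, 1993.

\bibitem{Sh} J.~Shao, {\it Hamilton--Jacobi semi-groups in infinite dimensional spaces}, Bull. Sci. Math., 130 (2006), 720--738.

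\bibitem{Si} L.~Silvestre, {\it On the differentiability of the solution to the Hamilton--Jacobi equation with critical fractional diffusion}, Adv. Math., 226 (2011), 2020--2039.

\bibitem{ST} P.~R.~Stinga, J.~L.~Torrea, {\it Regularity theory and extension problem for fractional nonlocal parabolic equations and the master equation}, SIAM J. Math. Anal., 49 (2017), 3893--3924.

\bibitem{WY} H.~Wang, J.~Yong, {\it Time-inconsistent stochastic optimal control problems and backward stochastic Volterra integral equations}, ESAIM Control Optim. Calc. Var., 27 (2021), 40 pp.

\bibitem{WZ} T.~Wang, M.~Zheng, {\it Singular backward stochastic Volterra integral equations in infinite dimensional spaces}, arXiv:2312.04094 (2023).

\bibitem{WeiYu} R.~Wei, J.~Yu, {\it The critical disordered pinning measure}, arXiv:2402.17642.

\bibitem{Y06} J.~Yong, {\it Backward stochastic Volterra integral equations and some related problems}, Stochastic Process. Appl., 116 (2006), 779--795.

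\bibitem{Y08} J.~Yong, {\it Well-posedness and regularity of backward stochastic Volterra integral equations}, Probab. Theory Related Fields, 142 (2008), 21--77.

\end{thebibliography}
\end{document}
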